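# The Price of a Single Priority Order in Relatively-Secure LLM-Based Steganography

Claude

*Autonomous unpublished manuscript*

## Abstract

A steganographer who may deviate from a language model by a given total variation budget must decide where to spend it. For binary first-order models the optimal policy resembles water-filling: states become active one after another as the budget grows. We ask whether every model has a priority order, independent of the budget, that indicates where the text should be edited. The price of an order is the factor by which the fraction of positions it opens for editing must exceed the budget, if the optimal embedding rate is to be reached within a constant number of bits. For context length $k$ and $m$ budgets, we show that the worst-case price of the best order is $(1+o(1))\min\{k,m/\ln m\}$ as $m\to\infty$, uniformly in $k$. The factor $k$ is achieved by ranking transitions according to the Gittins index of their surprisal. In particular, this ranking solves every first-order model to within $1.54$ bits per token with no excess budget, for every vocabulary size and discount factor. The factor $m/\ln m$ is achieved with no rate loss by mixing policies that are optimal for different budgets. Rules based on next-token entropy alone have no finite price, even when $k=1$.

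## I. Introduction

In generative steganography, Alice hides an encrypted message in the random choices made while sampling from a large language model (LLM), and Bob recovers it from the resulting text [1]. With arithmetic coding, the payload of a token is the entropy of the distribution it is drawn from. If the eavesdropper Eve tolerates some deviation from the model, Alice can raise the payload by changing that distribution.

The single-token version of this problem was solved in [2], where the solution under total variation is a two-sided water-filling. Huang, Tian, Narayanan, and Zheng [3] included the effect of a change on later tokens by formulating a constrained Markov decision process (CMDP), an approach since adapted to watermarking [4]. They solved the binary first-order model and the first regime of the binary second-order model, and they studied the ternary first-order model numerically. In their solutions, the states are activated one after another as the budget grows. They observed that low-entropy states tend to come first, but that entropy does not determine the order.

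This leaves a more basic question: *does a general model have a good order at all?* An order would let one ranking of the transitions, with an adjustable threshold, serve every security level. The difficulty is that a larger budget may steer the text to a different part of the state space. An edit that was essential at a small budget may then be useless.

Related questions arise for restless bandits, where a process is called indexable if its optimal active sets are nested as the price of activation varies [5]; see [6] for a review. Akbarzadeh and Mahajan [7, Prop. 2] showed that two-action processes are indexable if the discount factor is below $1/2$, or if activation resets the state to a fixed distribution. Restarting is also closely tied to the Gittins index [8]–[10], and our first construction rests on this connection. Priority policies for non-indexable bandits are known [11], but they are built for a given budget. Nested solutions that are approximately optimal at all budgets have been studied in incremental facility location [12] and in successive refinement [13]. We are not aware of an earlier determination of their cost in a Markov decision process.

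We determine this cost for the CMDP of [3]. After defining it in Section III, we give an index rule with factor at most $k$ in Section IV. For $k=1$ the rule is a constant-gap solution of the CMDP over an arbitrary vocabulary. In Section V we serve any $m$ budgets with factor $(1+o(1))m/\ln m$, regardless of the context length. In Section VI we show that the better of the two constructions is asymptotically optimal, including the leading constant. The proofs of these three results are in the appendices.

## II. Preliminaries

### A. The Finite-State Language Model

An $(n,k)$ model has a vocabulary $\mathcal X$ of size $n\ge2$ and state space $\mathsf S=\mathcal X^k$. In state $s$, the next token has distribution $\mathbf p_s=[p_{s,i}]_{i\in\mathcal X}$. We write $si$ for the state obtained by appending $i$ to $s$ and dropping the oldest token. The initial state $S_0$ has distribution $\pi_0$, and step $t\ge 0$ produces the token $X_{t+1}$ from the state $S_t$.

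Throughout, $\log$ has base $2$, $h$ is the binary entropy function, and $0<\gamma<1$. For a bounded random sequence, we write
$$\langle Y_t\rangle=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E Y_t .$$

### B. The CMDP and Its Convex Form

For any random text, let $\mathbf a_t$ be the conditional distribution of $X_{t+1}$ given the text so far. This is the distribution that Alice and Bob give to the arithmetic coder. The embedding rate and the deviation are
$$R=\langle H(\mathbf a_t)\rangle,\qquad C=\langle\|\mathbf a_t-\mathbf p_{S_t}\|_1\rangle .$$
Let $R^*(b)$ be the largest rate with $C\le b$. By [3, Theorem 1 and problem P3], with $d_s=\sum_ix_{s,i}$,
$$R^*(b)=\max_{x\ge0}\ \sum_s d_sH(\mathbf x_s/d_s)\tag{1}$$
subject to
$$d_s=(1-\gamma)\pi_0(s)+\gamma\sum_{(s',i):\,s'i=s}x_{s',i}\quad(s\in\mathsf S),\tag{2}$$
$$\sum_{s,i}(d_sp_{s,i}-x_{s,i})_+\le b/2.\tag{3}$$
Each term of (1) is concave in $x$. Every nonnegative solution of (2) is the occupancy measure of the stationary policy $\mathbf a_s=\mathbf x_s/d_s$, and the objective in (1) is the rate of that policy.

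## III. Problem Formulation

### A. Gates and Encoders

We separate the decision of where to edit from the decision of what to write.

**Definition 1 (Gate, encoder, load).** A *gate* is a function $\rho:\mathsf S\times\mathcal X\to[0,1]$. At step $t$, an *encoder using $\rho$* draws $J_t\sim\mathbf p_{S_t}$, and the step is *flagged* with probability $\rho(S_t,J_t)$. Both draws use fresh randomness.

The step is *edited*, written $E_t=1$, if it is flagged, or if step $t-1\ge 0$ was edited and the encoder chooses to prolong that edit. On an unedited step, $E_t=0$ and $X_{t+1}=J_t$. On an edited step, $X_{t+1}$ is chosen by an arbitrary causal randomized rule. The *load* of the encoder is $B=2\langle E_t\rangle$.

The coupling inequality gives $C\le B$. The load counts every position opened for editing, even if the encoder then writes $J_t$. Without this convention, flagging everything would be free, and a gate would say nothing about where the edits are.

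A token outside the support of $\mathbf p_{S_t}$ requires an edit. Conditioning on whether such a token occurs gives
$$R\le 1+\big\langle\log|\operatorname{supp}\mathbf p_{S_t}|\big\rangle+\langle E_t\rangle\log n.\tag{4}$$

### B. Priority Orders and Their Price

**Definition 2 (Priority order).** A *priority order* for a set $\mathcal B$ of positive budgets is a family of gates $(\rho^b)_{b\in\mathcal B}$ that is entrywise nondecreasing in $b$. It has *factor* $K$ and *loss* $\Delta$ if, for each $b\in\mathcal B$, some encoder using $\rho^b$ satisfies
$$B\le Kb,\qquad R\ge R^*(b)-\Delta .$$

Thresholding a fixed score gives a priority order. So does water-filling, in which several flag probabilities rise together. What is written at an edited position may depend freely on $b$.

Let $K^*(k,m)$ be the infimum of the $K$ such that a priority order with factor $K$ and loss $2$ bits exists for all $n$, $\gamma$, $\pi_0$, all $(n,k)$ models, and all sets of $m$ budgets. Define $K^*_{\rm int}(k,D)$ in the same way for intervals $\mathcal B=[b_0,Db_0]$.

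**Theorem 1.** As $m\to\infty$, uniformly in $k\ge1$,
$$K^*(k,m)=(1+o(1))\min\Big\{k,\frac m{\ln m}\Big\}.$$
As $D\to\infty$, uniformly in $k\ge1$,
$$K^*_{\rm int}(k,D)=\Theta\Big(\min\Big\{k,\frac{\log D}{\log\log D}\Big\}\Big).$$

We deduce this from Theorems 2–4 in Section VI. Any larger constant loss gives the same result.

## IV. A Priority Order for Short Contexts

### A. The Surprisal Index

Fix $(s,i)$ with $p_{s,i}>0$. Run the unmodified model from $S_0=s$, $X_1=i$, and let $\ell_t=\log(1/p_{S_t,X_{t+1}})$. Define
$$G(s,i)=\sup_{\tau\ge1}\frac{\mathbb E\sum_{t<\tau}\gamma^t\ell_t}{\mathbb E\sum_{t<\tau}\gamma^t},\tag{5}$$
where $\tau$ ranges over the possibly infinite stopping times of the chain $(S_t,X_{t+1})$. This is the Gittins index [8] with surprisal as the reward. It measures the best rate at which information can be carried by keeping the token $i$ and following the model for a while. It depends on neither $b$ nor $\pi_0$.

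### B. Performance of the Index Rule

**Theorem 2.** Every $(n,k)$ model has a priority order for $\mathcal B=(0,\infty)$ of the form
$$\rho^b(s,i)=\mathbf 1\{G(s,i)<g_b\}+\theta_b\,\mathbf 1\{G(s,i)=g_b\},\qquad \theta_b\in[0,1],$$
with factor $1+\gamma+\dots+\gamma^{k-1}\le k$. Its loss at the budget $b=2\beta$ is at most
$$h\big(\min\{\beta,\tfrac12\}\big)+\min\{\beta,\tfrac1e\}\log e<1.54\ \text{bits}.$$

When a token is flagged, the encoder writes $k$ tokens from a distribution that does not depend on the preceding text. For $k=1$ this is a stationary policy of the original CMDP. It meets the budget $b$ and is within $1.54$ bits of $R^*(b)$, while rates range up to $\log n$. The proof is given in Appendix A.

### C. An Example in Which Entropy Is Not Enough

Let $k=1$ and $\mathcal X=\{\bot,z\}\cup\mathcal A$. The token $\bot$ is followed by $\bot$, the token $z$ by a uniform token of $\mathcal A$, and every token of $\mathcal A$ by $z$. Take $S_0=\bot$ and $b=2(1-\gamma)$. A single edit at step $0$ shows that $R^*(b)\ge\frac{\gamma}{1+\gamma}\log(n-2)$.

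All states other than $z$ have zero entropy. The index separates them, since $G(\bot,\bot)=0$ and $G(a,z)\ge\frac{\gamma}{1+\gamma}\log(n-2)$ for $a\in\mathcal A$.

Suppose instead that a gate flags all zero-entropy states with a common probability $\rho_0$, and that $\varepsilon=\langle E_t\rangle\le K(1-\gamma)$. Let $f_\bot$ and $f_z$ be the discounted occupancies of $\bot$ and $z$. The text stays at $\bot$ until the first flag, and an unedited step at $z$ leads to $\mathcal A$. Therefore
$$f_\bot\ge\frac{1-\gamma}{1-\gamma+\gamma\rho_0},\qquad f_\bot+f_z+\gamma(f_z-\varepsilon)\le1,\qquad\varepsilon\ge\rho_0(1-f_z).$$
For $\gamma$ near $1$, these give in turn $f_z\le2/3$, $\rho_0\le3K(1-\gamma)$, and $f_\bot\ge1/(1+3K)$. By (4),
$$R\le1+\Big(\frac12-\frac1{2+6K}+o(1)\Big)\log n\qquad(\gamma\to1).$$
Thus, for every fixed $K$, a rule based on entropy alone can lose a constant fraction of the optimal rate.

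## V. A Priority Order for Long Contexts

For a practical LLM, $k$ is large. The next bound does not depend on it.

**Theorem 3.** There is a sequence $K_m=(1+o(1))m/\ln m$ with the following property. For all $n,k,\gamma,\pi_0$, every $(n,k)$ model and every set of $m$ budgets admit a priority order with factor $K_m$ and loss $0$. Its encoders realize stationary policies and never prolong an edit.

The encoder for a small budget uses a mixture of its own optimal policy and optimal policies for larger budgets. Giving the latter a large weight raises the encoder's own load. In return, the gate that it needs is rarely triggered at larger budgets.

A fixed-point argument finds one mixture that has this effect for all larger budgets at once, and a group of consecutive budgets shares that mixture. With factor $K$, the $t$-th group can hold about $K/t$ budgets, so about $K\ln K$ budgets are served in total. The proof is given in Appendix B.

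## VI. Converse and the Optimal Price

### A. A Lower Bound for All Priority Orders

For $0<\epsilon\le1$, define $C_\epsilon$ by $\ln C_\epsilon=(1+1/\epsilon)\ln(1+1/\epsilon)+2/\epsilon$.

**Theorem 4.** Let $k,m\ge1$ and $r\ge2$ be integers. Suppose that $\frac12\le K\le k/(1+\epsilon)$ and
$$(1-1/r)(m-1)>(K+2)\ln(C_\epsilon K).\tag{6}$$
For every $K_0\in(0,K)$, there are $\gamma\in(0,1)$, $\delta>0$, and budgets $b_j=r^{j-1}b_1$, $1\le j\le m$, with the following property. For all large $n$, some $(n,k)$ model with a fixed initial state has no priority order for these budgets with factor $K_0$ and loss $\delta\log n$.

The proof, in Appendix C, uses monotonicity only at states where $\mathbf p_s$ is deterministic. It therefore also covers water-filling in the literal sense, namely stationary policies for which each $\|\mathbf a_s(b)-\mathbf p_s\|_1$ is nondecreasing in $b$. Such policies are realized by the gates $(1-a_{s,i}/p_{s,i})_+$ with $B=C$. For them, the lower bound applies to the actual total variation cost.

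### B. Proof of Theorem 1

Theorems 2 and 3 give $K^*(k,m)\le\min\{k,K_m\}$. For the converse, fix $\epsilon\in(0,\frac12)$ and take
$$r=m,\qquad K=\min\Big\{\frac k{1+\epsilon},\ (1-\epsilon)\frac m{\ln m}\Big\}.$$
The right side of (6) is at most $(1-\epsilon+o(1))m$, uniformly in $k$. For large $m$, Theorem 4 therefore gives $K^*(k,m)\ge K$. Now let $\epsilon\to0$.

For an interval, apply Theorem 3 to the budgets $2^jb_0$, $1\le j\le\lceil\log D\rceil$, and round each $b$ up to this grid. This at most doubles the factor. Theorem 2 applies without rounding. For the converse, use Theorem 4 with $r=2$, $m=\lfloor\log D\rfloor+1$, $\epsilon=1$, and $K=\min\{k/2,\ m/(3\ln m)\}$. ∎

## VII. Conclusion

The idea of adjusting states in a fixed order, suggested by the small models in [3], extends to all first-order models up to a constant number of bits, provided that entropy is replaced by the surprisal index. For longer contexts, a single order has a worst-case price asymptotic to the smaller of $k$ and $m/\ln m$.

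Both constructions assume knowledge of the whole model. They make the gates monotone in the budget, but not necessarily the deviations $\|\mathbf a_s-\mathbf p_s\|_1$. The converse uses large vocabularies and discount factors near $1$. The latter is unavoidable for a large price, since Theorem 2 bounds the factor by $1/(1-\gamma)$. We have not determined the price at a fixed $\gamma$.

## References

[1] Z. Ziegler, Y. Deng, and A. Rush, "Neural linguistic steganography," in *Proc. EMNLP-IJCNLP*, 2019.

[2] Y.-S. Huang, P. Just, H. Yin, K. Narayanan, R. Huang, and C. Tian, "OD-Stega: LLM-based relatively secure steganography via optimized distributions," arXiv:2410.04328.

[3] Y.-S. Huang, C. Tian, K. Narayanan, and L. Zheng, "Relatively-secure LLM-based steganography via constrained Markov decision processes for high-efficiency embedding," arXiv:2502.01827.

[4] S. Guo, T. Kann, T. Baluta, and M. R. Bloch, "Covert multi-bit LLM watermarking: An information theory and coding approach," arXiv:2605.16709.

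[5] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[6] J. Niño-Mora, "Markovian restless bandits and index policies: A review," arXiv:2601.13045.

[7] N. Akbarzadeh and A. Mahajan, "Conditions for indexability of restless bandits and an $\mathcal O(K^3)$ algorithm to compute Whittle index," arXiv:2008.06111.

[8] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, vol. 41, 1979.

[9] P. Whittle, "Multi-armed bandits and the Gittins index," *J. Roy. Statist. Soc. B*, vol. 42, 1980.

[10] M. N. Katehakis and A. F. Veinott, "The multi-armed bandit problem: Decomposition and computation," *Math. Oper. Res.*, vol. 12, 1987.

[11] I. M. Verloop, "Asymptotically optimal priority policies for indexable and nonindexable restless bandits," arXiv:1609.00563.

[12] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, 2008.

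[13] L. Lastras and T. Berger, "All sources are nearly successively refinable," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] J. Nash, "Non-cooperative games," *Ann. of Math.*, vol. 54, 1951.

## Appendix A: Proof of Theorem 2

We introduce *block encoders*, whose choices may depend on the text and on the times of earlier restarts. Step $0$ is *free*. At a free step in state $s$, the encoder chooses a vector $0\le\mathbf u\le\mathbf p_s$ and a distribution $\mathbf q$. It keeps a draw $J_t=i$ with probability $u_i/p_{s,i}$. Otherwise, which has total probability $\kappa=1-\sum_iu_i$, it *restarts*. A restart writes one token from $\mathbf q$ and then $k-1$ further tokens from distributions of the encoder's choice. The step after a kept token or a completed block is free.

Give a free step the score
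$$\sum_iu_i\log\frac1{p_{s,i}}+\kappa H(\mathbf q),\tag{7}$$
and give every other step the entropy of the distribution used there. Let $U$ be the discounted average score, and let $F=\langle\mathbf 1\{\text{restart at }t\}\rangle$.

**1) The score is nearly achieved.** At a free step, the next token has distribution $\mathbf u+\kappa\mathbf q$. By concavity and $\mathbf u\le\mathbf p_s$,
$$H(\mathbf u+\kappa\mathbf q)\ge\sum_iu_i\log\frac{1-\kappa}{u_i}+\kappa H(\mathbf q)\ge\text{score}-(1-\kappa)\log\frac1{1-\kappa}.$$
The subtracted term is at most $\min\{\kappa,1/e\}\log e$. Dropping the conditioning on restart times can only increase entropy. Jensen's inequality therefore gives
$$R\ge U-\min\{F,1/e\}\log e.\tag{8}$$

**2) Some block encoder has a large score.** Let $(\mathbf a_s)$ be an optimal stationary policy for $b=2\beta$. At a free step, take $\mathbf u=\min\{\mathbf a_s,\mathbf p_s\}$ and $\kappa\mathbf q=(\mathbf a_s-\mathbf p_s)_+$. At other steps, draw from $\mathbf a_s$.

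The text then has the same law as under the optimal policy. Since $\kappa=\frac12\|\mathbf a_s-\mathbf p_s\|_1$, we have $F\le\beta$. At a free step, Gibbs' inequality gives
$$H(\mathbf a_s)\le\sum_i(u_i+\kappa q_i)\log\frac1{(1-\kappa)p_{s,i}+\kappa q_i}\le\text{score}+h(\kappa).$$
By Jensen's inequality, this encoder satisfies
$$F\le\beta,\qquad U\ge R^*(b)-h\big(\min\{\beta,\tfrac12\}\big).\tag{9}$$

**3) Index rules maximize the penalized score.** We use Whittle's retirement formulation [9]. For $w\ge0$, let $v_w$ be the unique solution of the contractive equation
$$v_w(s)=\sum_{i:\,p_{s,i}>0}p_{s,i}\max\Big\{\log\frac1{p_{s,i}}+\gamma v_w(si),\ w\Big\}.\tag{10}$$
It is the value of collecting surprisal until stopping for the reward $w$. Hence $\|v_w-v_{w'}\|_\infty\le|w-w'|$, and
$$\log\frac1{p_{s,i}}+\gamma v_w(si)-w=\sup_{\tau\ge1}\mathbb E\sum_{t<\tau}\gamma^t\big(\ell_t-(1-\gamma)w\big).\tag{11}$$
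The denominator in (5) lies in $[1,1/(1-\gamma)]$, so (11) has the same sign as $G(s,i)-(1-\gamma)w$.

For words $y\in\mathcal X^t$, define
$$V_k(y)=v_w(y),\qquad V_t(y)=\log\sum_i2^{\gamma V_{t+1}(y,i)}\quad(0\le t<k),$$
and let $\Lambda(w)$ be the value of $V_0$ at the empty word. By the Gibbs variational principle, $\Lambda(w)$ is the maximum expected value of the discounted entropies in a block plus $\gamma^kv_w(\text{final state})$. It is attained by following the prefix $y$ with token $i$ with probability proportional to $2^{\gamma V_{t+1}(y,i)}$. This maximum does not depend on the state before the block, because $k$ tokens overwrite the state.

The function $\Lambda$ is $\gamma^k$-Lipschitz, and $\Lambda(0)>0$. Thus $\lambda(w)=\Lambda(w)-w$ is continuous and strictly decreasing, with a root $w^*>0$.

For $w\in[0,w^*]$, substituting $w=\Lambda(w)-\lambda(w)$ shows that (10) is the Bellman equation for maximizing $U-\lambda(w)F$ over block encoders. By (11), for any $\theta\in[0,1]$, an optimal encoder restarts according to the gate
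$$\mathbf 1\{G<(1-\gamma)w\}+\theta\,\mathbf 1\{G=(1-\gamma)w\}\tag{12}$$
and writes the optimal block.

**4) Choice of the threshold.** Let $w$ rise from $0$ to $w^*$. Whenever $(1-\gamma)w$ equals one of the finitely many values of $G$, pause and raise $\theta$ from $0$ to $1$. Along this path the gate (12) is nondecreasing, and it starts at zero because $G\ge0$. The gate and the block distribution vary continuously, so $F$ does too.

Choose the first point at which $F=\beta$, or the endpoint if there is none. By the intermediate value theorem, the chosen point moves forward as $\beta$ grows. The gates therefore form a priority order.

At the chosen point, $F\le\beta$ and $\lambda(w)(\beta-F)=0$. Any block encoder with values $U'$ and $F'\le\beta$ thus satisfies
$$U\ge U'+\lambda(w)(F-F')=U'+\lambda(w)(\beta-F')\ge U'.$$
Together with (8) and (9), this gives the stated loss.

Finally, a block is an edit prolonged to $k$ steps, and flags inside it have no effect. The encoder therefore uses the gate (12) in the sense of Definition 1, with load $2(1+\gamma+\dots+\gamma^{k-1})F$. ∎

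## Appendix B: Proof of Theorem 3

Let $b_1<\dots<b_m$ be the budgets, and put $\beta_j=b_j/2$. Let $x^j$ solve (1)–(3) at $b_j$, with state occupancies $d^j$.

**1) Positivity.** We first show that $d^j_s>0$ for all $s$. Mixing the model's occupancy measure with a small amount of the uniform policy's gives a feasible point with all entries positive.

Suppose that $d_s^j>0=x^j_{s,i}$, and move a fraction $\varepsilon$ from $x^j$ toward that point. The $s$-th term of (1) rises by order $\varepsilon\log(1/\varepsilon)$. By concavity, the other terms fall by at most $O(\varepsilon)$. This contradicts optimality. Hence $d^j_s>0$ implies $d^j_{si}>0$ for all $i$. Every state can be reached from every other, so the claim follows.

On the pairs $(s,i)$ with $p_{s,i}>0$, define the vectors
$$\mu_j(s,i)=\frac{d^j_sp_{s,i}}{\beta_j},\qquad\chi_j(s,i)=\frac{(d^j_sp_{s,i}-x^j_{s,i})_+}{\beta_j}.$$
Write $|\cdot|$ for the sum of the entries. Then $\mu_j>0$, $\chi_j\le\mu_j$, and $|\chi_j|\le1$ by (3). For weights $c\in\mathbb R_+^m$, put $\mu_c=\sum_lc_l\mu_l$ and $\chi_c=\sum_lc_l\chi_l$. Ratios and inequalities of vectors are entrywise.

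**2) Implementing a mixture.**

*Claim 1.* Suppose that $c$ is supported on $\{j,\dots,m\}$, that $c_j\ge1$, and that a gate satisfies $\rho\ge\chi_c/\mu_c$. Then some encoder using $\rho$ has $R\ge R^*(b_j)$ and $B\le b_j\,(\mu_c\cdot\rho)$.

*Proof.* Let $Z=\sum_lc_l/\beta_l\ge1/\beta_j$ and $x=Z^{-1}\sum_l(c_l/\beta_l)x^l$. This point satisfies (2). By concavity and the monotonicity of $R^*$, its policy $(\mathbf a_s)$ has rate at least $R^*(b_j)$.

We have $\mu_c(s,i)=Zd_sp_{s,i}$, and
$$Z(d_sp_{s,i}-x_{s,i})\le\chi_c(s,i)\le\rho(s,i)\,Zd_sp_{s,i}.$$
Hence $a_{s,i}\ge(1-\rho(s,i))p_{s,i}$. On a flagged step, write token $i$ with probability proportional to $a_{s,i}-(1-\rho(s,i))p_{s,i}$. These numbers sum to the probability of a flag, so the encoder realizes $(\mathbf a_s)$. Its load is $2(\mu_c\cdot\rho)/Z$. ∎

**3) A mixture that suits all larger budgets.** The next claim is modeled on the optimality condition for log-optimal portfolios [14, Ch. 16]. Its proof uses Nash's map [15].

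*Claim 2.* For every nonempty $\mathcal I\subseteq\{1,\dots,m\}$, vector $g\ge0$, and $W>0$, there is a probability vector $\nu$ on $\mathcal I$ such that
$$\phi_l(\nu):=\mu_l\cdot\frac{g+W\chi_\nu}{W\mu_\nu}\le1+\frac{|g|}W\qquad\text{for all }l\in\mathcal I.$$

*Proof.* Put $L=1+|g|/W$. By part 1, the functions $\phi_l$ are continuous. Moreover,
$$\sum_l\nu_l\phi_l(\nu)=|g|/W+|\chi_\nu|\le L.\tag{13}$$
Let $\psi_l=(\phi_l-L)_+$. By Brouwer's theorem, the map $\nu\mapsto(\nu+\psi(\nu))/(1+|\psi(\nu)|)$ has a fixed point, at which $\psi=|\psi|\nu$. If $|\psi|>0$, then $\phi_l>L$ throughout the support of $\nu$, contrary to (13). Thus $\psi=0$. ∎

**4) The gates.** Fix $\epsilon\in(0,1)$ and set
$$Q=(1+\epsilon)\frac m{\ln m},\qquad M_t=\Big\lfloor\frac Q{t+\epsilon^{-2}}\Big\rfloor\quad(1\le t\le\epsilon^2Q).$$
For large $m$, every $M_t$ is positive, and $\sum_tM_t=Q(\ln Q-O_\epsilon(1))\ge m$. We can therefore split $\{1,\dots,m\}$ into at most $\epsilon^2Q$ nonempty consecutive groups $\mathcal G_1,\mathcal G_2,\dots$ with $|\mathcal G_t|\le M_t$.

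For group $t$, let $\nu_t$ be given by Claim 2 with
$$\mathcal I=\{l:\ l\ge\max\mathcal G_t\},\qquad g=g_t=\sum_{l\in\mathcal G_t}\chi_l,\qquad W=W_t=\epsilon M_t.$$
Put $f_t=g_t+W_t\chi_{\nu_t}$. Then $|f_t|\le(1+\epsilon)M_t$, and
$$\mu_l\cdot\frac{f_t}{W_t\mu_{\nu_t}}\le1+\frac1\epsilon\qquad\text{for all }l\ge\max\mathcal G_t.\tag{14}$$
For $j\in\mathcal G_t$, define
$$\tilde\mu_j=\epsilon^2\sum_{l\in\mathcal G_t,\ l\ge j}\mu_l+W_t\mu_{\nu_t},\qquad\rho^{b_j}=\min\Big\{1,\ \sum_{u<t}\frac{f_u}{W_u\mu_{\nu_u}}+\frac{f_t}{\tilde\mu_j}\Big\}.$$
Within a group, $\tilde\mu_j$ decreases with $j$ and stays above $W_t\mu_{\nu_t}$. The gates are therefore nondecreasing in $j$, both within and across groups.

**5) The loads.** For $j\in\mathcal G_t$, take
$$c=\mathbf 1_{\{j\}}+\epsilon^2\,\mathbf 1_{\{l\in\mathcal G_t:\ l>j\}}+W_t\nu_t .$$
This vector is supported on $\{j,\dots,m\}$ and has $c_j\ge1$. It also satisfies
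$$|c|\le1+\epsilon(1+\epsilon)M_t,\qquad\chi_c\le f_t,\qquad\tilde\mu_j\le\mu_c\le\epsilon^{-2}\tilde\mu_j .$$
Since $\chi_c\le\mu_c$ as well, we have $\rho^{b_j}\ge\chi_c/\mu_c$, and Claim 1 applies. Using (14) for each earlier group,
$$\begin{aligned}
\mu_c\cdot\rho^{b_j}&\le|c|\,(t-1)(1+1/\epsilon)+\epsilon^{-2}|f_t|\\
&\le(1+\epsilon)^2M_t(t+\epsilon^{-2})+2t/\epsilon\\
&\le\big((1+\epsilon)^2+2\epsilon\big)Q .
\end{aligned}$$
The required size of $m$ depends only on $\epsilon$. Letting $\epsilon\to0$ sufficiently slowly gives $K_m=(1+o(1))m/\ln m$. Small values of $m$ are covered by adding extra budgets. ∎

## Appendix C: Proof of Theorem 4

Put $\eta=(K-K_0)/(6(K+k))$ and $\delta=\eta^m/2$. We choose an integer $T$ large, then $\gamma$ close to $1$, and then $n$ large. Let $T_j=Tr^{m-j}$ and $b_j=2/T_j$.

**1) The model.** Form a directed graph from a *corridor* $z_1,\dots,z_{(m+1)k}$ and $m$ *rooms*, where room $j$ is a path with $T_j$ vertices. The *default arcs* run along the corridor, along each room, and from the end of each room to $z_1$. In addition, *door $j$* is an arc from $z_{(j+1)k}$ to the first vertex of room $j$.

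Each corridor vertex owns one token, and each vertex of room $j$ owns $\lfloor n^{1-\eta^j}\rfloor$ tokens. For large $n$ these sets can be chosen disjoint, leaving an unowned token $\bot$. A word is *legal* if all its tokens are owned and their owners form a walk in the graph.

In a legal state, the next token is uniform over the tokens of the default successor of the last vertex. If the state is illegal, or there is no default successor, the next token is $\bot$. The initial state is $(z_1,\dots,z_k)$.

Consider the policy that follows the model, except that it always takes door $j$ with a uniform token. Its cycle has $T_j+(j+1)k$ steps. It pays deviation $2$ once per cycle and has entropy $\log\lfloor n^{1-\eta^j}\rfloor$ on $T_j$ of the steps. Its long-run deviation is strictly below $b_j$. With the parameters chosen in the stated order, we obtain
$$R^*(b_j)\ge(1-\eta^j-\eta^m/2)\log n\qquad(1\le j\le m).\tag{15}$$

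Suppose now that a priority order has factor $K_0$ and loss $\delta\log n$.

**2) The encoder must stay in the larger-entropy rooms.** Fix $j$ and consider the encoder for $b_j$, for which $\langle E_t\rangle\le K_0/T_j$. Call time $t$ *good* if $S_t$ is legal and ends in a room $l\ge j$, and *bad* otherwise. Let $f=\langle\mathbf 1\{t\text{ bad}\}\rangle$.

At bad times, $|\operatorname{supp}\mathbf p_{S_t}|\le n^{1-\eta^{j-1}}$. By (4) and (15),
$$\eta^{j-1}f\le\eta^j+\eta^m+\frac{K_0}T+\frac1{\log n}\le3\eta^j .$$
Thus $f\le3\eta$. Define
$$Z_t=\frac K{T_j}\mathbf 1\{t\text{ good}\}-\frac k{T_j}\mathbf 1\{t\text{ bad}\}-E_t .$$
For $\gamma$ close enough to $1$,
$$\langle Z_t\rangle\ge\frac{K-K_0-3\eta(K+k)}{T_j}\ge\frac{K-K_0}{2T_1}>(1-\gamma)k.\tag{16}$$

**3) A necessary condition on the gate.** For $u\ge k$, exactly one legal state ends in $z_u$. Let *segment $l$* consist of these states for $lk<u\le(l+1)k$, so that door $l$ leaves from its last state. Let $\theta^j_l$ be the probability that $\rho^{b_j}$ raises at least one flag during one pass through segment $l$. This number is nondecreasing in $j$.

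Let $\xi_1,\dots,\xi_m$ be independent Bernoulli variables with means $\theta^j_1,\dots,\theta^j_m$, and set
$$N=\sum_{l<j}\xi_l,\qquad A=\max_{l\ge j}\xi_l\,r^{j-l},\qquad Y=\max\{K-k,\ KA-N-1\}.$$

*Claim 3.* $\mathbb EY>0$.

*Proof.* Call $u\ge1$ a *jump* if $S_u$ is legal but the word formed by the last $k+1$ tokens is not. At a jump, the pair $(X_{u-k},X_{u-k+1})$ is illegal and its second token is owned. Since $S_0$ is legal, $u\ge k$, and step $u-k$ was edited. The states $S_{u-k+1},\dots,S_{u-1}$ contain this pair, so they are illegal. The steps from them produce owned tokens, so they were also edited. A jump is thus preceded by $k$ consecutive edited steps.

A *visit* starts at a good time $u$ if $u-1$ is bad or $u$ is a jump. It ends just before the next bad time or jump. During a visit the text moves along one room $l\ge j$, so the visit lasts at most $T_l$ steps.

Let $\sigma_0=0$, and let $\sigma_1<\sigma_2<\cdots$ be the starting times of the visits, set to $\infty$ once there are no more. *Round $i$* consists of the steps $\sigma_i\le t<\sigma_{i+1}$. Its *cost* is the number of its edited steps plus $k/T_j$ times the number of its bad times. The *gain* of a completed round is $K/T_j$ times the length of the visit starting at $\sigma_{i+1}$. For a visit to room $l$, the gain is at most $Kr^{j-l}\le K$.

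For each round and each segment state, draw in advance the flag to be used the first time that state occurs in that round. The flag is revealed only when it is used, so the law of the process is unchanged. These flags define copies of $\xi_l$, $N$, $A$ for round $i$, and hence a copy $Y_i$ of $Y$ that is independent of $\sigma_i$.

We show that gain minus cost is at most $Y_i$ in every completed round. Suppose first that there is a jump $u\in(\sigma_i,\sigma_{i+1}]$. Since $S_{\sigma_i}$ is legal, $\sigma_i\le u-k$, and the cost is at least $k$.

Otherwise, going backward from the legal state $S_{\sigma_{i+1}}$ shows that the text follows a walk throughout the round. It finishes its current room, if any, and runs along the corridor until it first takes a door $l$. There are three cases.

- If $l<j$, it spends $T_l\ge T_j$ bad times in room $l$, so the cost is at least $k$.
- If $l\ge j$ and $\xi_l=0$, the door step is edited although no step of segment $l$ is flagged. An edit was therefore prolonged through the whole segment, and the cost is at least $k$.
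- If $l\ge j$ and $\xi_l=1$, the cost is at least $N+1$ and the gain is at most $KA$.

This proves the bound for a completed round. Costs are nonnegative and $Y_i\ge-k$, so for every $u\ge1$,
$$\sum_{t<u}Z_t\le\sum_{i:\ \sigma_{i+1}<u}Y_i\le k+\sum_{i}\mathbf 1\{\sigma_i<u\}\,Y_i .$$
If $\mathbb EY\le0$, independence gives $\mathbb E\sum_{t<u}Z_t\le k$ for all $u$. Then
$$\langle Z_t\rangle=(1-\gamma)^2\sum_{u\ge1}\gamma^{u-1}\,\mathbb E\sum_{t<u}Z_t\le(1-\gamma)k,$$
contrary to (16). ∎

**4) Two inequalities for each budget.** Define
$$\Theta_j=1+\sum_{l<j}\theta^j_l,\qquad\Gamma_j=\sum_{l\ge j}\theta^j_l\,r^{j-l}\le2,\qquad\varphi_a(y)=a(1-e^{-y/a}).$$
For every $a>0$,
$$\mathbb E\min\{N+1,a\}\ge\varphi_a(\Theta_j).\tag{17}$$
This is immediate for $a\le1$. For $a>1$, use $\min\{N+1,a\}\ge a\big(1-(1-1/a)^{N+1}\big)$ together with
$$\mathbb E(1-1/a)^{N+1}=(1-1/a)\prod_{l<j}(1-\theta^j_l/a)\le e^{-\Theta_j/a}.$$

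Put $c=\epsilon K$, so that $K+c\le k$. The definition of $Y$ gives
$$Y\le K-\min\{N+1,K+c\},\qquad Y\le KA-\min\{N+1,c\}.$$
By Claim 3 and (17), the first bound implies $\varphi_{K+c}(\Theta_j)<K$, that is,
$$\Theta_j<(1+\epsilon)K\ln(1+1/\epsilon).\tag{18}$$
Since $\mathbb EA\le\Gamma_j$, the second bound implies
$$K\Gamma_j\ge\varphi_c(\Theta_j).\tag{19}$$

**5) Monotonicity forces exponential growth.** Let
$$y_j=1+\sum_{l=1}^m\theta_l^j\min\{1,r^{j-1-l}\}=\Theta_j+\Gamma_j/r .$$
Because $\theta^{j+1}_l\ge\theta^j_l$, we have
$$y_{j+1}\ge\Theta_j+\Gamma_j=y_j+(1-1/r)\Gamma_j .$$
The function $\varphi_c$ is $1$-Lipschitz on $[0,\infty)$, so (19) gives $\varphi_c(y_j)\le(K+1)\Gamma_j$. With $\zeta=(1-1/r)/(K+1)$, it follows that $y_{j+1}\ge y_j+\zeta\varphi_c(y_j)$. Using $e^x\ge1+x$, we obtain
$$e^{y_{j+1}/c}-1\ge(1+\zeta)\big(e^{y_j/c}-1\big).$$

At the first budget, $y_1\ge1$, so $e^{y_1/c}-1\ge1/c$. At the last, $y_m\le\Theta_m+1$, so (18) and $K\ge\frac12$ give $y_m/c\le\ln C_\epsilon$. Therefore
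$$(1+\zeta)^{m-1}\le c\,C_\epsilon\le C_\epsilon K .$$
Since $\ln(1+\zeta)\ge\zeta/(1+\zeta)\ge(1-1/r)/(K+2)$, this contradicts (6). ∎
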